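\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{A Short Proof for Weak Supervision with Drifting Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mazzetto, Esfandiarpoor, Singirikonda, Upfal and Bach on estimating the drifting accuracies of weak labelers from their votes. The theorem states that an algorithm with no knowledge of the drift can match, up to a constant, the error bound of the best window of past data. The usual proofs of such results select a window from the data, and then treat separately a selection that is too short and one that is too long. Our proof selects no window. We project a number onto the confidence interval of each window, from the longest to the shortest, and observe that once it meets the error bound of a window, it meets that bound at every later step. The whole proof takes about a page, relies only on Hoeffding's inequality, removes a tuning parameter, and improves the constants.
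\end{abstract}

\section{Introduction}

Weak supervision and crowdsourcing produce labels by combining the votes of several unreliable sources. A good combination requires the accuracy of each source, and without ground truth these accuracies have to be inferred from how often the sources agree \citep{ds,bc}. If the accuracies change over time, one must also decide how far back to look. A short window gives noisy agreement rates, and a long window gives outdated ones.

\citet{source} proved that this trade-off can be resolved with no assumption on the drift (their Theorem~5.2). Their algorithm enlarges the window until a test on two consecutive windows fails. The analysis shows that a potential function does not increase when a test passes, and that a failed test certifies drift. It then compares the selected window with the optimal one in two cases, and ends with a perturbation lemma imported from \citet{bc}. We ask how much of this machinery the theorem needs.

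\textbf{Our Contributions.}
We prove the theorem with no tests, no potential function, and no comparison between a selected window and an optimal one. They are replaced by a single fact about the real line:
\begin{center}
\emph{if two intervals $I$ and $J$ meet, then the projection onto $I$ maps $J$ into $J$.}
\end{center}
The adaptation to the drift follows from this fact in four sentences (Lemma~\ref{lem:project}). We also replace the imported perturbation lemma with a direct argument on relative errors (Proposition~\ref{prop:recover}). The resulting bound (Theorem~\ref{thm:main}) has the leading factor $3/(4\tau^2)$, where $\tau$ is the advantage of the labelers over random guessing. The original factor is $O((\beta+\beta^{-1})/\tau^2)$ for a tuning parameter $\beta$, which our algorithm does not have.

The theorem asserts that an algorithm exists, and the main simplification comes from choosing a different one. For readers interested in the original stopping rule, Appendix~\ref{app:original} gives a short proof of its explicit guarantee as well. The main result does not depend on that appendix.

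\section{Problem Statement}

We write $\norm{\cdot}$ for the largest absolute entry of a vector, or the largest absolute off-diagonal entry of a matrix. There is an unknown target $y:\mathcal X\to\{-1,1\}$, and there are $n\ge3$ weak labelers $\ell_1,\dots,\ell_n:\mathcal X\to\{-1,1\}$. We see their votes on examples $X_1,\dots,X_t$, where $X_s\sim D_s$ and the current time $t$ is fixed. Let
\[
p_i(s)\doteq\Pr\big(\ell_i(X_s)=y(X_s)\big),\qquad a_i(s)\doteq 2p_i(s)-1 .
\]
We want to estimate the vector $\bm p(t)=(p_1(t),\dots,p_n(t))$. The drift within the last $r\le t$ steps is
\[
V(r)\doteq\sum_{s=t-r+1}^{t-1}\norm{\bm p(s)-\bm p(s+1)} .
\]
It is non-decreasing in $r$ and unknown to the algorithm.

\begin{assumption}\label{as:samples}
The examples $X_1,\dots,X_t$ are mutually independent.
\end{assumption}

\begin{assumption}\label{as:errors}
At each time $s$, the $n$ error events $\{\ell_i(X_s)\ne y(X_s)\}$ are pairwise independent.
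\end{assumption}

We have $\ell_i\ell_j=(\ell_iy)(\ell_jy)$, and two random signs are independent exactly when they are uncorrelated. Hence Assumption~\ref{as:errors} is equivalent to
\begin{equation}\label{eq:product}
C_{ij}(s)\doteq\E\big[\ell_i(X_s)\ell_j(X_s)\big]=a_i(s)a_j(s)\qquad\text{for all } i\ne j .
\end{equation}
The analysis of \citet{source} rests on this same identity (their Section~4 and Proposition~B.6). They word their assumption as independence \emph{given the true label}. That wording yields \eqref{eq:product} in the model of \citet{bc} on which they build, where each labeler is equally accurate on the two classes. The next example shows that conditional independence alone would not suffice for any algorithm, so their assumption must be read as including \eqref{eq:product}.

\textbf{Example.}
At every step let $X=(v_1,v_2,v_3)$ consist of independent signs, each equal to $1$ with probability $3/4$, and let $\ell_i(X)=v_i$. The target $y=v_1$ gives accuracies $(1,\frac58,\frac58)$, and the target $y=v_2$ gives $(\frac58,1,\frac58)$. For both targets there is no drift, and the errors are independent given $y$. The observations are the same, so no amount of data allows a consistent estimate under both.

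\textbf{Sources of Drift.}
The proofs use the two assumptions only through \eqref{eq:product} and the independence of the votes across time. They therefore also cover labelers and targets that change with $s$.

\section{Related Work}

The proof of \citet{source} follows the scheme of \citet{mu}, which \citet{m24} extended to data-dependent error bounds. These methods are relatives of the method of \citet{lepski}. Each analysis has one proposition for continuing, one for stopping, and a final comparison in two cases.

The shortest earlier argument that we know for adapting to drift is due to \citet{hhw} and is based on \citet{gl}. They define an empirical proxy for the bias, bound it by twice the drift, and select the window that minimizes the proxy plus the confidence radius. Two chains of inequalities then handle the shorter and the longer windows. Applied to each correlation on a dyadic grid and followed by a perturbation lemma, this argument also gives the theorem. Lemma~\ref{lem:project} does the same job without the proxy, the minimization or the two cases. \citet{baby} avoid selecting a window by thresholding wavelet coefficients, but their stated bound loses a factor logarithmic in the length of the sequence.

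The estimator closest to ours is the intersection of confidence intervals of \citet{gn}, which selects the last index at which suitably widened intervals still have a common point. \citet{su} give a general oracle inequality for it, assuming that consecutive radii are comparable. Our estimator can be viewed as a variant of this rule: it returns a particular point of the last non-empty intersection of the unwidened intervals. A single projection step is the limited translation rule of \citet{em}, and \citet{alquier} uses successive projections onto confidence regions in regression. What we add is the recursion from long to short windows and its analysis by an invariant interval. We do not know an earlier source for this argument, although it is elementary enough that one may exist.

The reduction to correlations, the dyadic windows, and the split into statistical error and drift error are taken from \citet{source}.

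\section{Preliminary Results}

Correlations do not distinguish $\bm p$ from $\bm 1-\bm p$. As in the original theorem, the labelers are assumed to be better than chance by a margin that the algorithm does not know.

\begin{assumption}\label{as:margin}
For some $\tau>0$, every accuracy $p_i(s)$ is at least $\frac12+\tau$. Equivalently, $a_i(s)\in[2\tau,1]$.
\end{assumption}

By \eqref{eq:product}, we have $a_h^2=C_{ih}C_{hj}/C_{ij}$ for distinct $h,i,j$. Given a symmetric estimate $\hat{\bm C}$ and a labeler $h$, take any two other labelers $i\ne j$ and set
\begin{equation}\label{eq:triplet}
\hat a_h\doteq\min\Bigg\{1,\ \sqrt{\bigg|\frac{\hat C_{ih}\hat C_{hj}}{\hat C_{ij}}\bigg|}\Bigg\},
\qquad \hat p_h\doteq\frac{1+\hat a_h}{2},
\end{equation}
with $\hat a_h\doteq0$ if $\hat C_{ij}=0$. This is the triangular estimator of \citet{bc}, capped at $1$. The cap keeps the estimate bounded when $\hat C_{ij}$ is near zero, so the next statement needs no restriction on the size of $\eta$.

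\begin{prop}\label{prop:recover}
Let Assumptions~\ref{as:errors} and~\ref{as:margin} hold. If $\norm{\hat{\bm C}-\bm C(t)}\le\eta$, then the estimate \eqref{eq:triplet} satisfies $\norm{\hat{\bm p}-\bm p(t)}\le 3\eta/(16\tau^2)$.
\end{prop}

The only result that we use without proof is the inequality of \citet[Theorem~2]{hoeffding}. For independent random variables $Z_s\in[-1,1]$, fixed real weights $w_s$, and $A>0$, it gives
\begin{equation}\label{eq:hoeffding}
\Pr\Big(\Big|\sum_s w_s(Z_s-\E Z_s)\Big|>A\lVert\bm w\rVert_2\Big)\le2e^{-A^2/2}.
\end{equation}

\section{Algorithm}

By Proposition~\ref{prop:recover}, it remains to estimate each entry of $\bm C(t)$. The proofs of all statements are in Appendix~\ref{app:proofs}. The algorithm takes a failure probability $\delta\in(0,1)$ and window sizes $r_1<\dots<r_m$ with $r_1\le t$. Let $K$ be the largest index with $r_K\le t$. For $k\le K$, define
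\[
\hat C^{[r_k]}_{ij}\doteq\frac1{r_k}\sum_{s=t-r_k+1}^{t}\ell_i(X_s)\ell_j(X_s),
\qquad
C^{[r_k]}_{ij}\doteq\E\,\hat C^{[r_k]}_{ij},
\qquad
\epsilon_k\doteq\sqrt{\frac{2\ln(mn(n-1)/\delta)}{r_k}} .
\]
A single window has a statistical error and a drift error, which are bounded in the standard way.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{as:samples} and~\ref{as:errors} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, we have $\norm{\hat{\bm C}^{[r_k]}-\bm C^{[r_k]}}\le\epsilon_k$ for all $k\le K$.
\item[(b)] For all $k\le K$, we have $\norm{\bm C^{[r_k]}-\bm C(t)}\le4V(r_k)$.
\end{enumerate}
\end{lemma}

Each window thus supplies a known interval of radius $\epsilon_k$ that comes within the unknown distance $4V(r_k)$ of $C_{ij}(t)$. Algorithm~\ref{alg} starts from the longest window and lets each shorter window move the estimate as little as its interval requires. To \emph{project} $x$ onto $[L,U]$ means to replace it with the nearest point of that interval, $\min\{U,\max\{L,x\}\}$.

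\begin{algorithm}[ht]
\caption{Accuracy Estimation by Successive Projections}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the votes on $X_1,\dots,X_t$, window sizes $r_1<\dots<r_m$, and $\delta$.
\FORALL{pairs $i<j$}
\STATE $x\gets\hat C^{[r_K]}_{ij}$
\FOR{$k=K,K-1,\dots,1$}
\STATE project $x$ onto $\big[\hat C^{[r_k]}_{ij}-\epsilon_k,\ \hat C^{[r_k]}_{ij}+\epsilon_k\big]$
\ENDFOR
\STATE $\hat C_{ij}\gets x$, \ $\hat C_{ji}\gets x$
\ENDFOR
\STATE \textbf{return} $\hat{\bm p}$, computed from $\hat{\bm C}$ by \eqref{eq:triplet}
\end{algorithmic}
\end{algorithm}

All of the adaptivity comes from the following deterministic lemma.

\begin{lemma}\label{lem:project}
Let $c\in\mathbb R$ and $0\le b_1\le\dots\le b_K$. For each $k$, let $I_k$ be a closed interval of length $2\epsilon_k$ that contains a point within distance $b_k$ of $c$. Project any real number onto $I_K,I_{K-1},\dots,I_1$, in this order. The result $x$ satisfies
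\[
|x-c|\le\min_{k\le K}\,(2\epsilon_k+b_k).
\]
\end{lemma}

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions~\ref{as:samples}, \ref{as:errors} and~\ref{as:margin} hold, and let $n\ge3$, $m\ge1$, $t\ge1$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg} with $r_k=2^{k-1}$ for $k=1,\dots,m$. With probability at least $1-\delta$,
\[
\norm{\bm p(t)-\hat{\bm p}}\le\frac{3}{4\tau^2}\min_{1\le r\le\min(t,2^m)}
\Bigg(\sqrt{\frac{\ln(mn^2/\delta)}{r}}+\sum_{s=t-r+1}^{t-1}\norm{\bm p(s)-\bm p(s+1)}\Bigg).
\]
\end{theorem}

Since $\ln(mn^2/\delta)\le2\ln(nm/\delta)$ and $\beta+\beta^{-1}\ge2$, this implies Theorem~5.2 of \citet{source} for every $\beta>0$.

\paragraph{Computation and Memory.}
The cost is of the same order as that of the original algorithm. Online, it suffices to keep the last $r_m$ vote vectors and one running sum for each pair and window. Updating the sums and performing the projections takes $O(mn^2)$ operations per step.

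\section{Conclusion}

Drifting accuracies can be estimated adaptively without detecting the drift or choosing a window. One pass of projections matches the error bounds of all windows at once.

\textbf{Limitations and Future Work.}
Algorithm~\ref{alg} does not report a window size, which some applications may want, and we have not evaluated it empirically. Lemma~\ref{lem:project} uses the order of the real line, so it applies to errors measured entry by entry. We leave open whether other norms admit an equally short argument.

\appendix

\section{Deferred Proofs}\label{app:proofs}

We bound the errors of a single window, combine the windows, and pass from correlations to accuracies. The theorem is the composition of these three steps.

\subsection{Statistical Error and Drift Error}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
(a) Apply \eqref{eq:hoeffding} to $Z_s=\ell_i(X_s)\ell_j(X_s)$ with weight $1/r_k$ on each of the last $r_k$ steps. A given entry of a given window deviates by more than $\epsilon_k$ with probability at most $2\delta/(mn(n-1))$. A union bound over $n(n-1)/2$ pairs and at most $m$ windows proves the claim.

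(b) For $t-r_k<s\le t$ and $i\ne j$, identity \eqref{eq:product} and the bounds $|a_i|,|a_j|\le1$ give
\[
|C_{ij}(s)-C_{ij}(t)|\le|a_i(s)-a_i(t)|+|a_j(s)-a_j(t)|\le4\norm{\bm p(s)-\bm p(t)}\le4V(r_k).
\]
Now average over $s$.
\end{proof}

\subsection{Combining the Windows}

\begin{proof}[Proof of Lemma~\ref{lem:project}]
Fix any $k$, and let $J$ be the interval of points within distance $2\epsilon_k+b_k$ of $c$. Since $I_k\subseteq J$, the iterate is in $J$ after the projection onto $I_k$. Each remaining interval $I_l$, $l<k$, contains a point $z\in J$, because $b_l\le b_k$. The projection of $x$ onto $I_l$ lies between $x$ and $z$, so the iterate never leaves $J$.
\end{proof}

\subsection{From Correlations to Accuracies}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
Write $a_h=a_h(t)$ and $u=\eta/(4\tau^2)$. Since $\hat p_h-p_h(t)=(\hat a_h-a_h)/2$, we must show that $|\hat a_h-a_h|\le3u/2$. Both numbers are in $[0,1]$, so we may assume $u<1$.

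Every off-diagonal entry of $\bm C(t)$ is at least $4\tau^2$. Hence the ratio of its estimate to its true value lies between $1-u$ and $1+u\le(1-u)^{-1}$. The square root in \eqref{eq:triplet} involves three entries, so it lies between $\rho a_h$ and $a_h/\rho$, where $\rho=(1-u)^{3/2}$. The cap preserves these bounds because $\rho a_h\le1$. Thus each of $a_h,\hat a_h\in[0,1]$ is at least $\rho$ times the other, and
\[
|\hat a_h-a_h|\le1-\rho\le 3u/2,
\]
where the last step is the tangent bound at $0$ for the convex function $(1-u)^{3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Assume the event of Lemma~\ref{lem:window}(a). For a pair $i<j$, the $k$-th interval of the algorithm contains $C^{[r_k]}_{ij}$, which is within $b_k=4V(r_k)$ of $c=C_{ij}(t)$ by Lemma~\ref{lem:window}(b). Lemma~\ref{lem:project} and Proposition~\ref{prop:recover} give
\begin{equation}\label{eq:grid}
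\norm{\bm p(t)-\hat{\bm p}}\le\frac{3}{16\tau^2}\min_{k\le K}\big(2\epsilon_k+4V(r_k)\big).
\end{equation}
Every $1\le r\le\min(t,2^m)$ has a window with $r/2\le r_k\le r$. For this window, $k\le K$, $V(r_k)\le V(r)$ and $2\epsilon_k\le4\sqrt{\ln(mn^2/\delta)/r}$. Substituting these bounds in \eqref{eq:grid} completes the proof.
\end{proof}

The dyadic sizes were used only in the last step, so \eqref{eq:grid} holds for arbitrary window sizes.

\section{The Original Stopping Rule}\label{app:original}

Theorem~B.1 of \citet{source} is an explicit version of their main result, for their own algorithm and arbitrary window sizes. We recover it here with smaller constants. The argument keeps their two cases, and replaces their potential function with a geometric sum.

Let $m\ge2$ and $\beta>0$, and define
\[
A\doteq\sqrt{2\ln\frac{(2m-1)n(n-1)}{\delta}},\qquad
\sigma_k\doteq\frac{A}{\sqrt{r_k}},\qquad
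\theta_k\doteq A\sqrt{\frac1{r_k}-\frac1{r_{k+1}}}\le\sigma_k .
\]
Their rule selects the first index $\hat k<K$ that fails the test
\begin{equation}\label{eq:test}
\norm{\hat{\bm C}^{[r_{k+1}]}-\hat{\bm C}^{[r_k]}}\le2\beta\sigma_k+\theta_k,
\end{equation}
and it selects $\hat k=K$ if none fails. We compute $\hat{\bm p}$ from $\hat{\bm C}=\hat{\bm C}^{[r_{\hat k}]}$ by \eqref{eq:triplet}, which allows their choice of the pair $i,j$. The only change from their pseudocode is the cap at $1$. Their experiments also clip the estimates, and we make no claim about the uncapped output. Let $\gamma_-$ and $\gamma_+$ be the minimum and the maximum of $\sqrt{r_k/r_{k+1}}$ over $k<m$, and let
\[
\Phi\doteq1+\frac{2\beta+2}{1-\gamma_+}\max\Big\{\frac1{\gamma_-},\frac1\beta\Big\}.
\]

\begin{theorem}
Let Assumptions~\ref{as:samples}, \ref{as:errors} and~\ref{as:margin} hold, and let $n\ge3$ and $t\ge r_1$. With probability at least $1-\delta$, the estimate above satisfies
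\[
\norm{\bm p(t)-\hat{\bm p}}\le\frac{3\Phi}{16\tau^2}\min_{r_1\le r\le\min(t,r_m)}\Big(\frac{A}{\sqrt r}+4V(r)\Big).
\]
\end{theorem}

The original bound has the same $A$ and $\Phi$, with $5/2$ and $12$ in place of $3/16$ and $4$.

\begin{proof}
The weights that define an entry of $\hat{\bm C}^{[r_{k+1}]}-\hat{\bm C}^{[r_k]}$ have squared Euclidean norm $1/r_k-1/r_{k+1}$. Apply \eqref{eq:hoeffding} and a union bound over at most $(2m-1)n(n-1)/2$ events. With probability at least $1-\delta$, each $\hat{\bm C}^{[r_k]}$ is within $\sigma_k$ of its mean, and each difference in \eqref{eq:test} is within $\theta_k$ of its mean. Assume that this happens.

Fix $r$ in the stated range, let $D=4V(r)$, and let $q$ be the largest index with $r_q\le r$. Then $q\le K$ and $\sigma_q\le A/(\gamma_-\sqrt r)$. By Lemma~\ref{lem:window}(b), we have $\norm{\bm C^{[r_k]}-\bm C(t)}\le D$ for all $k\le q$.

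If $\hat k<q$, the failed test gives $2\beta\sigma_{\hat k}<\norm{\bm C^{[r_{\hat k+1}]}-\bm C^{[r_{\hat k}]}}\le2D$. Therefore
\[
\norm{\hat{\bm C}-\bm C(t)}\le D+\sigma_{\hat k}\le(1+1/\beta)D .
\]
If $\hat k\ge q$, the tests $q,\dots,\hat k-1$ pass. Since $\sigma_{k+1}\le\gamma_+\sigma_k$, adding them gives
\[
\norm{\hat{\bm C}-\bm C(t)}\le D+\sigma_q+(2\beta+1)\sum_{k=q}^{\hat k-1}\sigma_k\le D+\frac{2\beta+2}{1-\gamma_+}\,\sigma_q .
\]
Both bounds are at most $\Phi\,(A/\sqrt r+D)$, and Proposition~\ref{prop:recover} completes the proof.
\end{proof}

\end{document}
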